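# Minimum Distance Inference with Unknown Correlation across Data Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum distance tests with under-identified nuisance parameters use a chi-squared law with $r_\Sigma-r_\alpha$ degrees of freedom, the rank of a variance matrix minus the rank of a Jacobian. They require the whole variance matrix, which is not identified when the reduced form comes from several data sources. We remove this requirement. The proposed statistic minimizes the largest of the source-specific distances. Whatever the correlation across sources, it is asymptotically dominated by an explicit law that depends only on ranks. This law is $\chi^2_{r_\Sigma-r_\alpha}$ for a single source and is never stochastically larger. It is the exact least favorable law when only standard errors are known, and in several other cases. The proof rests on a Gaussian correlation inequality for the distance to a subspace, in which each identified nuisance direction removes one degree of freedom. A feasible test controls size under weak identification and has nearly optimal worst-case local power at small significance levels.

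**Keywords:** Minimum distance; Partial identification; Data combination; Gaussian correlation inequality.

**JEL classification:** C12, C18, C52.

## 1 Introduction

Structural models are often fitted to reduced-form estimates taken from different data sets or different published studies. Two things may then be unidentified: some of the structural parameters, and the correlations between the estimates. Alegre and Escanciano (2023), henceforth AE, deal with the first problem. The second arises in their application to Nakamura and Steinsson (2018), where it leads them to keep 8 of the 33 reduced-form parameters. This paper extends their main theorem to cover both problems.

The setting is as follows. A reduced-form parameter $\theta_0\in\mathbb R^m$ satisfies $\theta_0=g(\theta_0,\alpha,\beta)$. We test $H_0:\beta=\beta_0$, with $\alpha\in\mathcal A\subset\mathbb R^q$ a nuisance parameter. Write
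$$h(\theta,\alpha)=\theta-g(\theta,\alpha,\beta_0),\qquad \mathcal A_0=\{\alpha\in\mathcal A:h(\theta_0,\alpha)=0\}.$$
The vector $h$ consists of $K$ blocks $h_1,\dots,h_K$, one for each data source. The asymptotic variance of each block can be estimated, and $\widehat W_k$ estimates its Moore–Penrose inverse. Nothing is known about the covariances between blocks. Our statistic is
$$\widehat T=n\inf_{\alpha\in\mathcal A}\ \max_{k\le K}\ h_k(\widehat\theta,\alpha)'\,\widehat W_k\,h_k(\widehat\theta,\alpha).\tag{1}$$
For $K=1$ this is the statistic $\widehat F(\beta_0)$ of AE.

Let $r_1\ge\dots\ge r_K$ be the ranks of the block variances, and let $r_\Sigma$ be their sum. Let $r_\alpha$ be the rank of the weighted nuisance Jacobian, and put $d=r_\Sigma-r_\alpha$. Allocate the $d$ degrees of freedom to the blocks, largest first:
$$d_k=\min\{r_k,\ (d-r_1-\dots-r_{k-1})_+\},\qquad b_k=\min\{r_k,d\}.$$
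With $G_j$ the distribution function of $\chi^2_j$, define
$$H(c)=\prod_{k:\,d_k>0}G_{b_k}(c)^{\,d_k/b_k}.\tag{2}$$
The main result is that, under $H_0$ and for every correlation across sources,
$$\limsup_{n\to\infty}\Pr(\widehat T>c)\ \le\ 1-H(c)\ \le\ \Pr(\chi^2_{r_\Sigma-r_\alpha}>c).\tag{3}$$

Thus the critical values of AE remain valid for (1), and smaller ones are available whenever $r_1<d$. With one source, $H=G_d$. With standard errors only, $H=G_1^{\,d}$, and no better bound in terms of the ranks is possible. Ignoring the nuisance parameters and applying Šidák's inequality would give $G_1^{\,m}$.

The choice of distance in (1) also matters for power. With standard errors only, our test detects alternatives at a standardized distance of order $\sqrt{\log d}$. There are models in which every valid test based on a fixed quadratic form needs order $\sqrt d$.

Section 2 reviews related work and Section 3 gives examples. Section 4 states the results, Section 5 describes the computation, and Section 6 concludes. All proofs are in Appendix A.

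## 2 Literature Review

The chi-squared theory for overparameterized models is due to Shapiro (1986). AE adapt it to equilibrium restrictions and singular variances, and estimate the ranks by thresholding. Andrews and Mikusheva (2016) and Bei and Navjeevan (2026) obtain critical values for minimum distance statistics when the null set is strongly curved or nearly singular. These results all use the full variance matrix. In Theorem 4.4 we concentrate out only the well-identified nuisance directions, an idea that appears in Andrews and Mikusheva (2016).

The closest work on unknown correlations is Cocci and Plagborg-Møller (2021). For point-identified models they derive sharp worst-case standard errors, also allowing for known diagonal blocks. When $d=1$, our test amounts to their worst-case $t$-test of the single restriction. For joint hypotheses they use a quadratic form. Its critical value combines a semidefinite program with the tail bound of Székely and Bakirov (2003), and is in general conservative. Theorem 4.5 compares our test with all tests of that form. The chi-squared bound in (3), taken alone, also follows from Scheffé's argument applied to worst-case standard errors. The bound $H$ needs more.

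It comes from Theorem 4.2, which to our knowledge is new and which joins two known results. Without nuisance parameters it is the inequality of Šidák (1967) and Khatri (1967) for scalar blocks, and a case of the Gaussian correlation inequality of Royen (2014) for vector blocks. With scalar blocks and one particular correlation matrix, it follows from the reverse Brascamp–Lieb inequality of Barthe (1998); see Ball (1991) for the corresponding volume bound. The first result gives no credit for nuisance parameters, and the second does not allow arbitrary correlation.

The proof borrows a change of basis from Lewis (1978). It also uses the doubling method of Lieb (1990), in the entropic form of Geng and Nair (2014) and Liu, Courtade, Cuff and Verdú (2018). Doubling within a compact class of even log-concave functions is due to Nakamura and Tsuji (2024). It was applied to Gaussian correlation by Milman (2025) and by Milman, Nakamura and Tsuji (2025). We add the matrix inequality in Lemma A.3 and an averaging over rotations, which together handle blocks that the nuisance parameters absorb unevenly across directions.

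## 3 Examples

### 3.1 Calibration to Published Estimates

Suppose each coordinate of $\widehat\theta$ is reported with a positive standard error $s_k$ and nothing else, and that $g$ does not depend on $\theta$. Then $K=m$ and
$$\widehat T=\inf_\alpha\max_k\{\widehat\theta_k-g_k(\alpha,\beta_0)\}^2/s_k^2,\qquad H=G_1^{\,m-r_\alpha}.$$
For the model of Nakamura and Steinsson (2018), AE report $m=33$ and an estimated Jacobian rank of 4. At these values all 33 moments can be used, with $H=G_1^{\,29}$.

### 3.2 Games Observed in Several Data Sets

Suppose $\theta_k$ collects the choice probabilities in data set $k$, with equilibrium conditions $\theta_k=g_k(\theta_k,\alpha,\beta)$. The data sets may overlap, but their records cannot be linked. The variance of $h_k$ involves only the variance of $\widehat\theta_k$, so (1) can be computed. The same holds when one block contains survey moments and another contains impulse responses.

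## 4 Minimum Distance Inference

Throughout, $|\cdot|$ is the Euclidean norm, $\Phi$ is the standard normal distribution function, and $z_u=\Phi^{-1}(u)$.

**Assumption 1.** $\sqrt n(\widehat\theta-\theta_0)\to_d N(0,\Sigma)$, with $\Sigma$ possibly singular.

**Assumption 2.** There is a point $\alpha_0\in\mathcal A_0$, interior to $\mathcal A$, such that $h$ is differentiable at $(\theta_0,\alpha_0)$.

At this point let $D=\nabla_\theta h$ and $J=\nabla_\alpha g$. Let $\Omega_k$ be the $k$th diagonal block of $\Omega=D\Sigma D'$. Put $W_k=\Omega_k^\dagger$ and $W=\operatorname{diag}(W_1,\dots,W_K)$.

**Assumption 3.** Each $\widehat W_k$ is positive semidefinite, and $\widehat W_k\to_p W_k$.

The ranks in (2) are $r_k=\operatorname{rank}\Omega_k$ and $r_\alpha=\operatorname{rank}(WJ)$. For $K=1$ they agree with the ranks in AE under their Assumptions 6 and 7. We take $d\ge1$. Let $\mathcal T$ be the column space of $W^{1/2}J$, and define
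$$T(y)=\min_{v\in\mathcal T}\max_k|y_k-v_k|^2,\qquad Z\sim N(0,W^{1/2}\Omega W^{1/2}).$$
Identify the range of $W_k$ with $\mathbb R^{r_k}$. Then $Z_k\sim N(0,I_{r_k})$, and $\mathcal T$ has codimension $d$.

The next assumption is needed for an exact limit, but not for size control.

**Assumption 4.**

(i) $\mathcal A$ is compact and $h$ is continuously differentiable. The set $\mathcal A_0$ is connected and interior to $\mathcal A$, and $\nabla_\alpha h(\theta_0,\cdot)$ has constant rank near it.

(ii) $\operatorname{rank}(WJ)=\operatorname{rank}J$.

(iii) $\nabla_\theta h(\theta_0,\alpha)=D$ on $\mathcal A_0$, and $Wh(\theta_0,\alpha)=0$ only on $\mathcal A_0$.

**Theorem 4.1.** *Under Assumptions 1–3, the inequalities (3) hold for every $c>0$. If Assumption 4 also holds, then $\widehat T\to_d T(Z)$. For $K=1$ this limit is $\chi^2_{r_\Sigma-r_\alpha}$.*

**Remark 4.1.** The case $K=1$ is Theorem 4.1 of AE, together with the bound in their Remark 4.2. AE do not state Assumption 4(iii), but some such condition is needed for their limit. Take $\theta=(x,y)\in\mathbb R\times\mathbb R^2$, $\theta_0=0$, $\Sigma=I_3$, $\mathcal A=\{\alpha\in\mathbb R^2:|\alpha|\le2\}$ and $g=(|\alpha|^2-1,\ x\alpha)$. Their assumptions hold with $d=2$. Choosing $\alpha=\operatorname{sign}(\widehat x)\sqrt{1+\widehat x}\ \widehat y/|\widehat y|$ gives
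$$\widehat F\le n(|\widehat y|-|\widehat x|)^2+o_P(1).$$
The limit of the right side has mean one, so $\widehat F$ cannot converge to $\chi^2_2$.

**Remark 4.2.** If $\Omega_k$ depends on $\alpha$, the weights can be updated inside the minimization. The proof of (3) is unchanged provided $\widehat W_k(\alpha_n)\to_pW_k$ whenever $\alpha_n\to_p\alpha_0$. If $g_k$ depends on the reduced form of other sources, one can instead minimize the largest standardized distance between $\widehat\theta_k$ and $\theta_k$ over all solutions of $h(\theta,\alpha)=0$. When $h$ is continuously differentiable and $D$ is nonsingular, the implicit function theorem then gives (3), with $J$ replaced by $D^{-1}J$ and $\Omega$ by $\Sigma$.

Theorem 4.1 rests on the following inequality.

**Theorem 4.2.** *Let $\mathcal T$ be a subspace of $\mathbb R^{r_1}\times\dots\times\mathbb R^{r_K}$ of codimension $d\ge1$, with all $r_k\geq1$, and let $b_k=\min\{r_k,d\}$. There are weights $w_k\in[0,b_k]$ with $\sum_kw_k=d$, depending only on $\mathcal T$, with the following property. For every centered Gaussian vector $Z$ with $Z_k\sim N(0,I_{r_k})$, and all $t_1,\dots,t_K>0$,*
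$$\Pr\big(\text{there is }v\in\mathcal T\text{ with }|Z_k-v_k|\le t_k\text{ for all }k\big)\ \ge\ \prod_kG_{b_k}(t_k^2)^{\,w_k/b_k}.$$
*In particular, $\Pr(T(Z)\le c)\ge H(c)$.*

Let $c_\tau$ solve $H(c_\tau)=1-\tau$. The next result shows how far this critical value is from the best one that uses only the ranks.

**Theorem 4.3.** *Fix $r_1,\dots,r_K$ and $d$. There is a linear model satisfying Assumptions 1–4 with these ranks such that:*

*(i) if $d\le r_1$, or $d=r_1+\dots+r_s$ for some $s$, then $\Pr(\widehat T>c_\tau)\to\tau$ for every $\tau\in(0,1)$;*

*(ii) otherwise the limit is at least $\tau s/(s+1)\ge\tau/2$, where $s$ is the largest integer with $r_1+\dots+r_s<d$.*

Case (i) includes every model in which only standard errors are known.

To estimate the ranks, choose $\kappa_n\to0$ with $n^{1/4}\kappa_n\to\infty$. Put $\widehat W=\operatorname{diag}(\widehat W_1,\dots,\widehat W_K)$, $\widehat r_k=\operatorname{rank}\widehat W_k$ and
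$$\widehat r_\alpha=\min_{\alpha:\ |h(\widehat\theta,\alpha)|\le\kappa_n}\#\big\{\text{singular values of }\widehat W^{1/2}\nabla_\alpha g(\widehat\theta,\alpha,\beta_0)\text{ above }\kappa_n\big\}.\tag{4}$$
Set $\widehat r_\alpha=0$ if no $\alpha$ qualifies. Let $\widehat c_\tau$ be computed from (2) using the $\widehat r_k$ and $\widehat d=\max\{1,\sum_k\widehat r_k-\widehat r_\alpha\}$.

The next theorem allows the true parameters to drift with $n$. Singular values of the Jacobian may therefore vanish at any rate.

**Theorem 4.4.** *Let $h$ be twice continuously differentiable. Let the true parameters satisfy $h(\theta_n,\alpha_n)=0$ and $(\theta_n,\alpha_n)\to(\theta_0,\alpha_0)$, with $\alpha_0$ interior to $\mathcal A$. Suppose $\sqrt n(\widehat\theta-\theta_n)\to_dN(0,\Sigma)$. Suppose also that $\widehat W_k^{1/2}=W_{k,n}^{1/2}+o_P(\kappa_n)$ for nonrandom positive semidefinite matrices $W_{k,n}\to W_k$ of rank $r_k$. Then*
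$$\limsup_{n\to\infty}\Pr(\widehat T>\widehat c_\tau)\le\tau.$$
*If the data distribution is fixed, Assumption 4 holds, $W_{k,n}=W_k$ and $\Pr(\widehat r_k=r_k)\to1$ for all $k$, then $\Pr(\widehat c_\tau=c_\tau)\to1$.*

We turn to power. Consider local alternatives under which the limit in Assumption 1 has mean $\eta$. Under Assumptions 2–4, the proof of Theorem 4.1 gives $\widehat T\to_dT(Y)$, where $Y=\mu+Z$ and $\mu=W^{1/2}D\eta$. In this limit problem the null hypothesis is $\mu\in\mathcal T$. Call a test *valid* if it has level $\tau$ for every correlation across blocks. Put $\delta(\mu)=\sqrt{T(\mu)}$.

**Theorem 4.5.**

*(i) If $\delta(\mu)>\sqrt{c_\tau}$, then $\Pr(T(Y)>c_\tau)\ge\Phi(\delta(\mu)-\sqrt{c_\tau})$ for every correlation.*

*(ii) For every $\mu\notin\mathcal T$ there is a correlation under which no valid test has power above $\Phi(\delta(\mu)-z_{1-\tau})$.*

*(iii) Let all $r_k=1$, and let $\mathcal T$ be spanned by coordinate axes. Let $y$ collect the other $d$ coordinates of $Y$. Suppose a valid test rejects when $y'Ay>c$, for a fixed nonzero $A\succeq0$. Then for every $\delta>0$ there are a mean $\mu$ with $\delta(\mu)=\delta$ and a correlation under which its power is at most $2\Phi(\delta/\sqrt d-z_{1-\tau/2})$.*

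**Remark 4.3.** Since $z_{1-\tau/2}^2\le c_\tau\le\chi^2_{d,1-\tau}$, the ratio $\sqrt{c_\tau}/z_{1-\tau}$ tends to one as $\tau\to0$. By (i) and (ii), the distance needed to guarantee a given power above one half is then optimal to first order in every direction. With scalar blocks, $c_\tau\le2\log(d/\tau)$. Parts (i) and (iii) therefore give the comparison between $\sqrt{\log d}$ and $\sqrt d$ made in the introduction.

## 5 Implementation

1. For each source, estimate $\Omega_k$. Set its negligible eigenvalues to zero, as in Section 5.2 of AE, and compute $\widehat W_k$ and $\widehat r_k$.
2. Compute $\widehat T$ by minimizing $t$ over $(t,\alpha)$ subject to $n\,h_k'\widehat W_kh_k\le t$ for all $k$. This program is convex if $g$ is affine in $\alpha$ and $\mathcal A$ is convex.
3. Compute $\widehat r_\alpha$ from (4), and then $\widehat d$.
4. Sort the blocks by rank and form $\widehat H$ from (2). Reject when the $p$-value $1-\widehat H(\widehat T)$ is below $\tau$.

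No simulation or search over correlation matrices is needed. The table gives 5% critical values for $\widehat T$ from three bounds. The last column is the Šidák–Royen bound, which ignores the nuisance parameters.

| Blocks | $r_\alpha$ | $H$ | From $H$ | From $\chi^2_d$ | From $\prod_kG_{r_k}$ |
|---|---|---|---|---|---|
| 10 of rank 1 | 8 | $G_1^2$ | 5.0 | 6.0 | 7.8 |
| 6 of rank 2 | 8 | $G_2^2$ | 7.4 | 9.5 | 9.5 |
| 33 of rank 1 | 4 | $G_1^{29}$ | 9.8 | 42.6 | 10.0 |

## 6 Conclusion

The count of $r_\Sigma-r_\alpha$ degrees of freedom survives when the correlations across data sources are unknown. It leads to the closed-form bound (2), which contains the usual chi-squared law as the case of one source. The sharpness in Theorem 4.3 is over all Jacobians of a given rank, so the test may be conservative for a particular Jacobian. In case (ii) of that theorem we determine the worst-case size only within a factor $1+1/s$.

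## Appendix A: Main Proofs

**Lemma A.1.** *For $c>0$, the quantity $G_j(c)^{1/j}$ is nonincreasing in $j$. Omitting blocks of rank zero,*
$$H(c)=\min\Big\{\prod_kG_{b_k}(c)^{w_k/b_k}:\ 0\le w_k\le b_k,\ \sum_kw_k\le d\Big\}.\tag{A.1}$$
*Hence $H\ge G_d$, and $H(c)$ is nonincreasing in $d$ and in each $r_k$.*

**Proof.** We use the Loomis–Whitney inequality for product measures (Finner, 1992). Given $j\ge2$ independent variables, if the event $A_i$ does not involve the $i$th, then $\Pr(\bigcap_iA_i)^{j-1}\le\prod_i\Pr(A_i)$. Take standard normal variables, and let $A_i$ be the event that the sum of squares without the $i$th is at most $c$. This gives $G_j^{j-1}\le G_{j-1}^j$.

The minimum in (A.1) is therefore attained by filling the largest blocks first, which gives (2). The remaining claims follow from (A.1) and $b_k\le d$. ∎

### A.1 Normalization

We begin the proof of Theorem 4.2. Let $V=(V_1,\dots,V_K)$ be a matrix with $d$ rows and kernel $\mathcal T$. The event in the theorem is
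$$VZ\in\mathcal K:=\{Vx:\ |x_k|\le t_k\text{ for all }k\}.$$
The set $\mathcal K$ is compact, convex and symmetric.

Only the projection of $Z_k$ on the row space of $V_k$ matters. We restrict each block to that space and drop the blocks with $V_k=0$. Thus we may assume that $Z_k\sim N(0,I_{j_k})$ and that $V_k$ has full column rank $j_k\le b_k$. We may also replace $V$ by $AV$ for any invertible $A$.

**Lemma A.2.** *After such a replacement, the matrices $C_k=(V_k'V_k)^{1/2}$, $C=\operatorname{diag}(C_1,\dots,C_K)$ and $O=VC^{-1/2}$ satisfy $OO'=I_d$, and the diagonal blocks of $O'O$ are the $C_k$.*

**Proof.** Minimize
$$\sum_k\operatorname{tr}(V_k'A'AV_k)^{1/2}-\log|\det A|$$
over invertible $A$. The sum is a norm in $A$ because $V$ has full row rank, so a minimizer exists. Replace $V$ by $AV$, so that the minimizer becomes $I_d$. The criterion is differentiable there, and the first-order condition is $\sum_kV_kC_k^{-1}V_k'=I_d$. This says that $OO'=I_d$. The $k$th diagonal block of $O'O$ is $C_k^{-1/2}C_k^2C_k^{-1/2}=C_k$. ∎

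Since $O'O$ is a projection of rank $d$, the weights $w_k=\operatorname{tr}C_k$ satisfy $0\le w_k\le j_k$ and $\sum_kw_k=d$. They do not depend on the law of $Z$.

Write $R=\operatorname{Var}(Z)$ and $\Xi=VRV'$. It suffices to treat nonsingular $R$. Indeed, $(1-\varepsilon)R+\varepsilon I$ has the same diagonal blocks as $R$, and $\mathcal K$ is closed, so the bound passes to the limit $\varepsilon\to0$ by the portmanteau theorem.

### A.2 A Matrix Inequality

For $S\succ0$, put $\phi(S)=S-I-\log S$.

**Lemma A.3.** *Let $N\succeq0$ be $d\times d$, and let $S_k\succ0$ be $j_k\times j_k$. There is a centered Gaussian vector $X$ with $\operatorname{Var}(X_k)=S_k$ for all $k$ such that*
$$\log\det(I+\Xi N)-\mathbb E[X'V'NVX]\ \le\ \sum_k\operatorname{tr}\{C_k\phi(S_k)\}.$$

**Proof.** Let $S=\operatorname{diag}(S_1,\dots,S_K)$. Choose $\operatorname{Var}(X)$ to maximize $\mathbb E[X'V'NVX]$ subject to the prescribed diagonal blocks. This semidefinite program has a compact feasible set, and $S$ is strictly feasible. By duality, its value is the infimum of $\operatorname{tr}(\Lambda S)$ over block-diagonal $\Lambda\succ V'NV$. So it suffices to prove, for each such $\Lambda$, that
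$$\log\det(I+\Xi N)\le\operatorname{tr}(\Lambda S)+\operatorname{tr}\{C\phi(S)\}.\tag{A.2}$$

*Step 1.* Put $B=C^{1/2}\Lambda^{-1}C^{1/2}$, which is block diagonal, and $M=V\Lambda^{-1}V'=OBO'$. For every $y$,
$$y'M^{-1}y=\min\{x'\Lambda x:Vx=y\}\ge y'Ny.$$
Hence $N\preceq M^{-1}$. Concavity of $\log\det$, applied at $M+I$, gives
$$\log\det(I+\Xi N)\le\log\det(M+\Xi)-\log\det M\le\operatorname{tr}f(M)+\operatorname{tr}\{(I+M)^{-1}\Xi\},$$
where $f(x)=\log(1+1/x)-1/(1+x)$.

*Step 2.* The function $f$ is convex on $(0,\infty)$, since
$$f''(x)=\frac{1+3x}{x^2(1+x)^3}.$$
Let $e_i$ be an orthonormal eigenbasis of $M$. Each $O'e_i$ is a unit vector, so Jensen's inequality gives $f(e_i'OBO'e_i)\le e_i'Of(B)O'e_i$. Sum over $i$. Since $f(B)$ is block diagonal, Lemma A.2 yields
$$\operatorname{tr}f(M)\le\operatorname{tr}\{O'Of(B)\}=\operatorname{tr}\{Cf(B)\}.$$

Next, $I+M=O(I+B)O'$, so $O'(I+M)^{-1}O\preceq(I+B)^{-1}$. Also $\Xi=OC^{1/2}RC^{1/2}O'$, and the diagonal blocks of $R$ are identities. Therefore
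$$\operatorname{tr}\{(I+M)^{-1}\Xi\}\le\operatorname{tr}\{(I+B)^{-1}C^{1/2}RC^{1/2}\}=\operatorname{tr}\{C(I+B)^{-1}\}.$$
Adding the two bounds and writing $P=I+B^{-1}$, we obtain
$$\log\det(I+\Xi N)\le\operatorname{tr}(C\log P).\tag{A.3}$$

*Step 3.* We bound the right side by a variational argument of the kind used by Kosaki (1986). For $u\ge0$ let $F_u=(S^{-1}+uI)^{-1}$. The integral formula for the logarithm gives
$$\operatorname{tr}\{C(\log P+\log S)\}=\int_0^\infty\operatorname{tr}\big[C\{F_u-(P+uI)^{-1}\}\big]\,du.$$
The squared Frobenius norm of $(P+uI)^{1/2}C^{1/2}F_u-(P+uI)^{-1/2}C^{1/2}$ is nonnegative. Expand it, using $C^{1/2}PC^{1/2}=C+\Lambda$ and $F_u-uF_u^2=S^{-1}F_u^2$. It follows that the integrand is at most
$$\operatorname{tr}\{(C+\Lambda)F_u^2\}-\operatorname{tr}(CS^{-1}F_u^2).$$
Since $\int_0^\infty F_u^2\,du=S$, we conclude that
$$\operatorname{tr}(C\log P)\le\operatorname{tr}(\Lambda S)+\operatorname{tr}\{C(S-I-\log S)\}.$$
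Together with (A.3), this proves (A.2). ∎

### A.3 From Quadratic to Convex Functions

Fix $L>0$. Let $\mathcal U_j$ be the set of even functions $u$ on $\mathbb R^j$ with $u(0)=0$ such that both $u$ and $L|x|^2/2-u$ are convex. Such functions have an $L$-Lipschitz gradient and satisfy $0\le u\le L|x|^2/2$. The set $\mathcal U_j$ is compact and metrizable under locally uniform convergence.

Let $\gamma$ be a nondegenerate centered Gaussian law on $\mathbb R^j$. Write $\nu_u$ for the probability law proportional to $e^{-u}\gamma$. Define
$$U(x,y)=u\Big(\frac{x+y}{\sqrt2}\Big)+u\Big(\frac{x-y}{\sqrt2}\Big),\qquad\widetilde u(x)=-\log\int e^{-U(x,y)}\,d\gamma(y),$$
and put
$$u^+=\widetilde u-\widetilde u(0),\qquad u^x=U(x,\cdot)-U(x,0).$$

Both $u^+$ and $u^x$ belong to $\mathcal U_j$. For $u^x$ this is immediate. The function $\widetilde u$ is even. It is convex because marginals of log-concave functions are log-concave (Prékopa, 1973). Finally, $L|x|^2/2-\widetilde u$ is convex by Hölder's inequality, since $L|x|^2/2-U(x,y)$ is convex in $x$.

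Let $X^1,X^2$ be independent with law $\nu_u$, and put $X^\pm=(X^1\pm X^2)/\sqrt2$. This transformation preserves $\gamma\otimes\gamma$. So $X^+$ has law $\nu_{u^+}$, and $X^-$ given $X^+=x$ has law $\nu_{u^x}$. Write $\operatorname{KL}(u)$ for the relative entropy of $\nu_u$ with respect to $\gamma$. The chain rule gives
$$2\operatorname{KL}(u)=\operatorname{KL}(u^+)+\int\operatorname{KL}(u^x)\,d\nu_{u^+}(x).\tag{A.4}$$

Now let $\mathcal S=\mathcal U_d\times\mathcal U_{j_1}\times\dots\times\mathcal U_{j_K}$. The reference law is $\gamma_0=N(0,\Xi)$ for the first factor and standard normal for the others. For $\omega=(u_0,u_1,\dots,u_K)\in\mathcal S$, a *coupling* is a random vector $X=(X_1,\dots,X_K)$ with $X_k\sim\nu_{u_k}$ for each $k$. Define
$$\Delta(\omega)=-\log\int e^{-u_0}\,d\gamma_0-\max_{\text{couplings}}\mathbb E\,u_0(VX)-\sum_k\frac{w_k}{j_k}\operatorname{KL}(u_k).$$
This expression is unchanged if a constant is added to $u_0$.

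The function $\Delta$ is continuous. To see this, note that the densities $d\nu_u/d\gamma$ are uniformly bounded and depend continuously on $u$ at each point. Dominated convergence handles the first and last terms, and shows that $\nu_u$ is continuous in the quadratic Wasserstein distance. For the middle term, transport each marginal of a coupling optimally and use $|u_0(y)-u_0(y')|\le L(|y|+|y'|)|y-y'|$.

The couplings are tight and have uniformly integrable second moments. So the maximum is attained, and the pairs $(\omega,\pi)$ with $\pi$ the law of a maximizing coupling form a compact set. We may therefore fix a Borel selection $\omega\mapsto\pi_\omega$ of maximizers.

Call a probability law $Q$ on $\mathcal S$ *isotropic* if, for each $k\ge1$ and each orthogonal matrix $\rho$, the random functions $u_k\circ\rho$ and $u_k$ have the same law. No condition is placed on $u_0$ or on the dependence between the components.

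**Lemma A.4.** *For every isotropic $Q$, $\int\Delta\,dQ\le0$.*

**Proof.** *Step 1: doubling.* For $\omega\in\mathcal S$ and $x=(x_1,\dots,x_K)$, put
$$\omega^+=(u_0^+,u_1^+,\dots,u_K^+),\qquad\omega^x=(u_0^{Vx},u_1^{x_1},\dots,u_K^{x_K}).$$
Draw $X^+$ from $\pi_{\omega^+}$. Given $X^+=x$, draw $X^-$ from $\pi_{\omega^x}$. For each $k$, the pair $(X_k^+,X_k^-)$ has the law described before (A.4). Hence $X^1=(X^++X^-)/\sqrt2$ and $X^2=(X^+-X^-)/\sqrt2$ are both couplings for $\omega$.

Let $U_0$ and $\widetilde u_0$ be built from $u_0$. Since $\int e^{-\widetilde u_0}d\gamma_0=(\int e^{-u_0}d\gamma_0)^2$,
$$\Delta(\omega^+)=-2\log\int e^{-u_0}d\gamma_0-\mathbb E\,\widetilde u_0(VX^+)-\sum_k\frac{w_k}{j_k}\operatorname{KL}(u_k^+),$$
$$\mathbb E\,\Delta(\omega^{X^+})=\mathbb E\,\widetilde u_0(VX^+)-\mathbb E\,U_0(VX^+,VX^-)-\sum_k\frac{w_k}{j_k}\,\mathbb E\operatorname{KL}(u_k^{X_k^+}).$$
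We have $U_0(VX^+,VX^-)=u_0(VX^1)+u_0(VX^2)$, and the mean of each term is at most the maximum in $\Delta(\omega)$. Adding the two displays and using (A.4) gives
$$2\Delta(\omega)\le\Delta(\omega^+)+\mathbb E\,\Delta(\omega^{X^+}).\tag{A.5}$$

*Step 2: isotropy is preserved.* Let $\omega$ have an isotropic law $Q$. Let $Q^+$ and $Q^-$ be the laws of $\omega^+$ and $\omega^{X^+}$. The law $Q^+$ is isotropic because $(u_k\circ\rho)^+=u_k^+\circ\rho$.

Given $\omega$, the vector $X_k^+$ has law $\nu_{u_k^+}$, whichever coupling was selected. So $(u_k,X_k^+)$ and $(u_k\circ\rho,\rho^{-1}X_k^+)$ have the same law. Since $(u_k\circ\rho)^{\rho^{-1}x}=u_k^x\circ\rho$, the law $Q^-$ is isotropic too.

*Step 3: a quadratic maximizer.* The isotropic laws form a weakly compact set. Let $Q$ maximize $\int\Delta\,dQ$ over this set, and call the maximum $\Delta^*$. By (A.5) and Step 2,
$$2\Delta^*\le\int\Delta\,dQ^++\int\Delta\,dQ^-\le\int\Delta\,dQ^++\Delta^*.$$
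Thus $Q^+$ is also a maximizer, and so is each further iterate.

After $i$ iterations, $\nu_u$ is replaced by the law of a normalized sum of $2^i$ independent copies. This converges to a centered Gaussian law by the central limit theorem. The map $u\mapsto\nu_u$ is continuous and injective on a compact set. Hence the iterates of $u$ converge in $\mathcal U_j$ to a quadratic form. By dominated convergence, there is an isotropic maximizer under which all of $u_0,\dots,u_K$ are quadratic forms.

*Step 4: the quadratic case.* For such an $\omega$, write $u_0(y)=y'Ny/2$ and $\nu_{u_k}=N(0,S_k)$. Then $2\operatorname{KL}(u_k)=\operatorname{tr}\phi(S_k)$, and Lemma A.3 gives
$$2\Delta(\omega)\le\sum_k\operatorname{tr}\Big\{\Big(C_k-\frac{w_k}{j_k}I\Big)\phi(S_k)\Big\}.$$
The eigenvalues of $S_k$ lie in $[(1+L)^{-1},1]$, so $\phi(S_k)$ is bounded. By isotropy, its mean commutes with every orthogonal matrix and is therefore a multiple of the identity. Since $\operatorname{tr}C_k=w_k$, the right side has mean zero. Hence $\Delta^*\le0$. ∎

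### A.4 Proofs of the Theorems

**Proof of Theorem 4.2.** Let $0<\ell\le L$, and take
$$u_0(y)=\frac\ell2\operatorname{dist}(y,\mathcal K)^2,\qquad u_k(x)=\frac L2(|x|-t_k)_+^2.$$
Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient, so these functions define a point $\omega\in\mathcal S$. The $u_k$ with $k\geq1$ are radial, so the point mass at $\omega$ is isotropic. Lemma A.4 gives $\Delta(\omega)\le0$.

Since $u_k\ge0$ and $u_k$ vanishes on the ball of radius $t_k$,
$$\operatorname{KL}(u_k)\le-\log\int e^{-u_k}d\gamma\le-\log G_{j_k}(t_k^2).$$
For every coupling,
$$\mathbb E\,u_0(VX)\le\frac\ell2\|V\|^2\sum_k\mathbb E(|X_k|-t_k)_+^2.$$
The right side tends to zero as $L\to\infty$ with $\ell$ fixed, by dominated convergence. Therefore
$$\int e^{-u_0}\,d\gamma_0\ge\prod_kG_{j_k}(t_k^2)^{w_k/j_k}.$$
As $\ell\to\infty$, the left side tends to $\Pr(VZ\in\mathcal K)$. Lemma A.1 lets us replace $j_k$ by $b_k$. Dropped blocks receive weight zero. The last claim follows from (A.1) with all $t_k=\sqrt c$. ∎

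**Proof of Theorem 4.1.** Let $Y_n=W^{1/2}D\sqrt n(\widehat\theta-\theta_0)$, so that $Y_n\to_dZ$. Let $v_n\in\mathcal T$ attain $T(Y_n)$. Then $a_n=(W^{1/2}J)^\dagger v_n=O_P(1)$. Evaluating the criterion in (1) at $\alpha_0+a_n/\sqrt n$ gives
$$\widehat T\le T(Y_n)+o_P(1).\tag{A.6}$$
The function $T$ is continuous, so $\limsup\Pr(\widehat T>c)\le\Pr(T(Z)\ge c)$. Theorem 4.2, the continuity of $H$ and Lemma A.1 now give (3).

Suppose Assumption 4 holds, and write $J(\alpha)=\nabla_\alpha g(\theta_0,\alpha,\beta_0)$. By the rank theorem, $\mathcal A_0$ is a compact manifold with tangent space $\ker J(\alpha)$. For $\alpha\in\mathcal A_0$, the range of $J(\alpha)$ is the tangent space at zero to the local image of $h(\theta_0,\cdot)$. It is locally constant on $\mathcal A_0$, and hence constant by connectedness.

Let $\widehat\alpha$ attain (1), let $\bar\alpha$ be a nearest point of $\mathcal A_0$, and put $a=\widehat\alpha-\bar\alpha$. By (A.6), $\widehat T=O_P(1)$, so $Wh(\theta_0,\widehat\alpha)\to_p0$. Compactness and Assumption 4(iii) give $a\to_p0$.

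Since $a\perp\ker J(\bar\alpha)$, Assumption 4(ii) and compactness give $|W^{1/2}J(\bar\alpha)a|\ge\varepsilon|a|$ for a constant $\varepsilon>0$. Uniform continuity of the derivatives and Assumption 4(iii) give
$$h(\widehat\theta,\widehat\alpha)=D(\widehat\theta-\theta_0)-J(\bar\alpha)a+o_P(n^{-1/2}+|a|).$$
It follows that $a=O_P(n^{-1/2})$. As $W^{1/2}J(\bar\alpha)a\in\mathcal T$, we obtain $\widehat T\ge T(Y_n)-o_P(1)$. Hence $\widehat T\to_dT(Z)$. For $K=1$, $T(Z)$ is the squared distance from a standard normal vector to a subspace of codimension $d$. ∎

**Proof of Theorem 4.3.** Take $m=r_\Sigma$, $\Sigma=I$ and $g=J\alpha$, with $\mathcal A$ a ball centered at $\alpha_0=0$. Let the columns of $J$ be $r_k-d_k$ coordinate vectors from each block $k$. Then $T(Z)$ has distribution function $H_1=\prod_{d_k>0}G_{d_k}$.

In case (i), each $d_k$ is $0$ or $b_k$, so $H_1=H$.

In case (ii), put $H_2=\prod_{k\le s}G_{r_k}$. Then $H_1\le H_2$. Also $H\ge H_2G_{r_{s+1}}\ge H_2^{1+1/s}$, because $r_{s+1}\le r_k$ for $k\le s$. Bernoulli's inequality gives $1-H\le(1+1/s)(1-H_1)$. Evaluate this at $c_\tau$. ∎

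**Proof of Theorem 4.4.** Let $D_n$ and $J_n$ be the Jacobians at $(\theta_n,\alpha_n)$. Let $\bar W_n=\operatorname{diag}(W_{1,n},\dots,W_{K,n})$ and $Y_n=\bar W_n^{1/2}D_n\sqrt n(\widehat\theta-\theta_n)$, so that $Y_n\to_dZ$.

Let $\mathcal T_n$ be spanned by the left singular vectors of $\bar W_n^{1/2}J_n$ whose singular values exceed $\kappa_n/2$. It suffices to consider subsequences along which $\mathcal T_n$ has a fixed dimension $r_*$ and converges to a subspace $\mathcal T_*$. This subspace lies in the range of $W$, because $\bar W_n\to W$ with constant rank. Define $T_n$ and $T_*$ as $T$, with $\mathcal T_n$ and $\mathcal T_*$ in place of $\mathcal T$.

Let $v_n$ attain $T_n(Y_n)$. Then $a_n=(\bar W_n^{1/2}J_n)^\dagger v_n=O_P(1/\kappa_n)$. A Taylor expansion gives
$$\sqrt n\,\widehat W^{1/2}h\Big(\widehat\theta,\alpha_n+\frac{a_n}{\sqrt n}\Big)=Y_n-v_n+o_P(\kappa_n)(1+|a_n|)+O_P\Big(\frac{1+|a_n|^2}{\sqrt n}\Big).$$
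Both remainders are $o_P(1)$. Thus $\widehat T\le T_n(Y_n)+o_P(1)$, and $T_n(Y_n)\to_dT_*(Z)$.

With probability tending to one, $\alpha_n$ qualifies in (4). At that point the matrix in (4) differs from $\bar W_n^{1/2}J_n$ by $o_P(\kappa_n)$. By Weyl's inequality, $\widehat r_\alpha\le r_*$ and $\widehat r_k\ge r_k$ with probability tending to one. On that event $\widehat d\ge d_*:=r_\Sigma-r_*$.

If $d_*\ge1$, Lemma A.1 shows that $\widehat c_\tau$ is then at least the critical value for the ranks $r_k$ and $d_*$. Theorem 4.2, applied to $\mathcal T_*$, gives the size bound. If $d_*=0$, then $\widehat T\to_p0$ while $\widehat c_\tau\ge z_{1-\tau/2}^2$.

For the last claim, the set of qualifying $\alpha$ lies in any given neighborhood of $\mathcal A_0$ with probability tending to one. By Assumption 4, the $r_\alpha$ largest singular values of $W^{1/2}J(\alpha)$ are bounded away from zero on a small such neighborhood. So $\widehat r_\alpha\ge r_\alpha$ with probability tending to one. The reverse inequality was shown above, since here $r_*=r_\alpha$. ∎

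**Proof of Theorem 4.5.** (i) The dual of the norm $\max_k|y_k|$ is $\sum_k|\lambda_k|$. So there is $\lambda\perp\mathcal T$ with $\sum_k|\lambda_k|=1$ and $\lambda'\mu=\delta(\mu)$. Then $\sqrt{T(Y)}\ge\delta(\mu)+\lambda'Z$. The variable $\lambda'Z$ is centered normal with standard deviation at most $\sum_k|\lambda_k|=1$, which gives the claim.

(ii) Let $v\in\mathcal T$ attain $T(\mu)$, and put $e=(\mu-v)/\delta(\mu)$. Then $|e_k|\le1$. Take $Z=e\xi+\zeta$, where $\xi\sim N(0,1)$ and the blocks $\zeta_k\sim N(0,I-e_ke_k')$ are mutually independent. Each $Z_k$ is standard normal.

Under the null mean $v$, we have $Y=v+e\xi+\zeta$. Under $\mu$, we have $Y=v+e(\xi+\delta(\mu))+\zeta$. Any valid test thus yields a randomized level-$\tau$ test of $N(0,1)$ against $N(\delta(\mu),1)$. The Neyman–Pearson lemma gives the bound.

(iii) For $\sigma\in\{-1,1\}^d$, the noise $\sigma\xi$ with $\xi\sim N(0,1)$ has standard normal coordinates. Validity therefore requires $c\ge z_{1-\tau/2}^2\,\sigma'A\sigma$. Averaging over $\sigma$ gives $c\ge z_{1-\tau/2}^2\operatorname{tr}A$.

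Choose $\sigma$ with $\sigma'A\sigma\le\operatorname{tr}A$, and choose $i$ with $A_{ii}\le\operatorname{tr}A/d$. Let the mean be $\delta$ times the $i$th coordinate vector, and let the noise be $\sigma\xi$. Then
$$\sqrt{y'Ay}\le\sqrt{\operatorname{tr}A}\,\big(\delta/\sqrt d+|\xi|\big).$$
Rejection requires $|\xi|>z_{1-\tau/2}-\delta/\sqrt d$, which gives the claim. ∎
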